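# Cornered: RTA* with Bounded Lookahead and Random Tie-Breaking Takes Superpolynomially Many Moves on Almost All Sliding Tile Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the solution length of real-time-A* (RTA*) grows with the size of the sliding tile puzzle, assuming throughout that ties are broken uniformly at random. We prove that with Manhattan Distance and any fixed search horizon, RTA* makes at least $2^{n^{1/3-o(1)}}$ moves on a random solvable $n\times n$ puzzle, with probability tending to one. The cause is a trap that almost every instance has in a corner of the board. The same bound holds for the graph and learning versions of RTA*, and for every additive pattern database that ignores the blank and has patterns of bounded size. With these heuristics no choice of horizon gives polynomial running time, since alpha pruning generates $2^{\Omega(\sqrt n)}$ nodes on average. Finally, in a class of greedy algorithms that includes RTA*, the least horizon at which Manhattan Distance can give polynomial expected solution length on every instance is $\Theta(n)$.

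## 1 Introduction

Korf [1,2] introduced RTA* to avoid the exponential cost of finding optimal solutions. His evidence that it scales to larger problems was its average solution length on random 3×3, 4×4 and 5×5 sliding tile puzzles. This raises the question of whether that length is polynomial in the side $n$ of the board. The puzzle itself is no obstacle, since Parberry's special-purpose real-time algorithm solves every solvable instance in $O(n^3)$ moves [3].

The general upper bounds for real-time search are polynomial in the number of states [4], which here is $(n^2)!/2$. Depressions in the heuristic function have long been known to slow these algorithms [5]. The closest earlier work is that of Sturtevant and Bulitko [6], who derive lower bounds for the learning algorithm LRTA* from assumptions on the state space, the heuristic, and sufficiently poor tie-breaking. We know of no superpolynomial lower bound on the length of a single trial on random puzzles, with or without lookahead.

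We prove such a bound. Near a corner of a random puzzle, every tile needs to move away from that corner, so the heuristic pulls the blank into it. Each time the blank climbs part of the way out, it is liable to fall back along a different path. The fall rearranges the tiles, so that none of the stored values apply and the climb begins again.

## 2 Heuristic Functions in a Corner

Label the cells $(x,y)$, with $0\le x,y<n$. The goal state is arbitrary. The *level* of a cell is $x+y$, and the level of a state is the level of its blank. Let $\Delta_j$ be the set of cells of level at most $j$. A move is *inward* if it lowers the level, and *outward* otherwise. Thus an inward move slides a tile right or up. A state is *on the wall* if its blank has $x=0$ or $y=0$.

We consider additive pattern databases [7], in the form that ignores the blank. The tiles are partitioned, independently of the initial state, into *patterns* of at most $p$ tiles. For a pattern $P$, let $d_P$ be the least number of moves that bring its tiles to their goal cells when all other tiles are removed from the board. The heuristic is $h=\sum_P d_P$. Manhattan Distance is the case $p=1$. A move changes $h$ by at most one.

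Sliding a tile toward its goal lowers Manhattan Distance. For larger patterns this can fail, because the tiles obstruct each other. We first show that it holds when the goals are far enough away.

**Theorem 1** *There is $w=w(p)=O(p^3)$ with the following property. If all goal cells of a pattern $P$ lie in columns $m+w$ or higher, then sliding a tile of $P$ to the right from a column below $m$ lowers $d_P$ by exactly one. The same holds for rows and upward moves.*

**Proof:** Consider only the tiles of $P$. Note that $n>w$.

We first show that $d_P$ exceeds their Manhattan Distance by $O(p^2)$. Let $L_0$ and $L_2$ be the sets of cells with $y$ even and with $x\equiv0$ and $x\equiv2 \pmod 4$, respectively. If a tile is not in $L_0$, there is a path of length $O(p)$ from it to an empty cell of $L_0$. Move the last tile on this path to the empty cell, the previous tile to the cell just vacated, and so on. This takes $O(p)$ moves, and changes the set of occupied cells only at the two ends of the path. Hence $O(p^2)$ moves put all the tiles in $L_0$. Likewise, the goal is within $O(p^2)$ moves of an arrangement in $L_2$. The tiles can travel between these two arrangements one at a time along the odd rows and columns, which are empty, with at most four extra moves each. This proves the bound. Consequently, an optimal solution has at most $K=O(p^2)$ moves that take a tile away from its goal.

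Let $w=(p+1)(6p^2+K+1)$. Let $A$ and $A'$ be the arrangements before and after the slide, and fix an optimal solution from $A$. Divide columns $m+1,\dots,m+w$ into $p+1$ equal bands. One band contains no tile of $A$. It has $K+1$ internal boundaries between columns with at least $6p^2$ of its columns to their left. A leftward move across such a boundary takes a tile away from its goal, so one of them is never crossed leftward. Call it the *line*.

Each tile that starts left of the line crosses it exactly once, in some row. No other tile crosses it. Starting from $A'$, we will queue the tiles on the left in their crossing rows, in their crossing order. We will use no leftward moves, and no more vertical moves than the fixed solution makes left of the line.

A tile $u$ can be transferred to any place in the order of another row as follows. Take the next $2p+1$ unused columns of the band. Slide all the tiles left of the line rightward into these columns, preserving their order in each row. Do this so that $u$ is alone in the middle column, and so that the middle column splits the destination row at the desired place. Then slide $u$ vertically.

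The tiles that make no vertical move left of the line in the fixed solution are already in the correct rows and relative order. Insert the others one at a time, each in its correct place relative to those already settled. A tile whose crossing row differs from its initial row needs one transfer. Any other such tile made at least two vertical moves in the fixed solution, so we can afford to transfer it to an adjacent row and back. In all we use at most $2p(2p+1)\le 6p^2$ columns.

Now replay the moves that the fixed solution makes right of the line, sliding each queued tile across when its turn comes. The new solution makes no additional vertical moves, and at least one fewer horizontal move. Thus $d_P(A')\le d_P(A)-1$. The reverse inequality is immediate. ∎

Call a tile *$r$-remote* if every tile in its pattern has both goal coordinates at least $r+w$. Such a tile is misplaced whenever it lies in $\Delta_r$. By Theorem 1:

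> (∗) A move that slides an $r$-remote tile within $\Delta_r$ lowers $h$ by one if it is inward, and raises $h$ by one if it is outward.

A state is *$r$-clear* if every cell of $\Delta_r$ holds an $r$-remote tile.

## 3 Real-Time-A*

At each step RTA* assigns a value to every neighbor of the current state, and moves to a neighbor of least value. A previously visited neighbor has its value in a table. A new neighbor is evaluated by minimin lookahead, which returns the least $g+h$ at depth $k$ below it, or at a goal found sooner. The state being left is stored with one plus the second best value. LRTA* stores one plus the best value instead. The graph version of RTA* also revises some stored values by backing them up from neighbors [1].

We need only two properties of these algorithms. Call an algorithm *greedy with horizon $k$* if it assigns values $V(t)$ to the neighbors $t$ of its current state, moves to a uniformly random neighbor of least value, and satisfies the following conditions.

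- **(G1)** $V(t)\ge h(t)$.
- **(G2)** $V(t)=h(t)$ if there is a path $t=t_0,t_1,\dots,t_k$ of unvisited states along which $h$ falls at every step.

The values may otherwise depend on the history in any way.

All three algorithms are greedy. Since a move changes $h$ by at most one, the sum $g+h$ never decreases along a path. This gives (G1) for lookahead values, and by induction for stored values. The path in (G2) ends at a frontier node with $g+h=h(t)$. It avoids the current state, so it does not matter whether the lookahead may reverse a move.

An algorithm that is greedy with horizon $k$ is also greedy with every larger horizon. We may therefore assume $k\ge1$.

### 3.1 Chambers

The depth of the corner alone does not force a long solution. Without lookahead, an algorithm climbing along the wall through new states always finds the next step along the wall among its best moves. Lucky ties can thus carry it out in $r$ moves. We must show that escape is unlikely, whatever values have been stored.

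Fix $r>k$ and an $r$-clear initial state. For $j<r$, a *$j$-chamber* is the set of all states of level at most $j$ that share a given arrangement of the tiles outside $\Delta_j$. It is *clear* if all its tiles in $\Delta_{j+1}$ are $r$-remote. A clear chamber contains no goal state, the chambers inside it are clear, and (∗) applies to every move from it.

A $j$-chamber can be entered only at level $j$, and left only by rising to level $j+1$. A state of level $j$ that is off the wall has two inward neighbors. These lie in different $(j-1)$-chambers, since they put different tiles in the cell that the blank has left.

The *stay* in a chamber is the number of moves from the first entry to the first exit, and is infinite if there is no exit. Let $u_j$ be the supremum of the conditional expectation of the reciprocal of the stay, over all histories that end with a first entry into a clear $j$-chamber.

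**Theorem 2** *For a greedy algorithm with horizon $k$, and $k\le j<r$,*
$$u_j\le (7/8)^{\lfloor (j-k)/2\rfloor}.$$

**Proof:** Suppose that the algorithm first enters a clear $i$-chamber $C$ at a state $s$, where $i\ge k+1$. All other states of $C$ are unvisited. By (G2) the inward neighbors of $s$ have value $h(s)-1$, and by (G1) the outward neighbors have value at least $h(s)+1$. The next move is therefore inward, to a state $s'$, and is a first entry into a clear $(i-1)$-chamber $C'$. Let $D$ and $D'$ be the stays in $C$ and $C'$, so that $D\ge D'$.

Call this move a *landing* if $s$ is off the wall and $s'$ is on it. We claim that if it is not a landing, then, given the history through $s'$,
$$E[1/D]\le \tfrac78\,u_{i-1}. \tag{1}$$

We need consider only runs in which $D'$ is finite. Condition on the history through the last state $v$ of the stay in $C'$, and on the fact that the next move is outward. Call this information $H$. It determines $D'$. At this point the only visited states of $C$ are $s$ and states of $C'$. Hence every other $(i-1)$-chamber in $C$ is entirely unvisited.

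The next state is off the wall with conditional probability at least $1/2$. This is clear if $v$ is off the wall, since then both of its outward neighbors are too. Otherwise $v$ has one outward neighbor $z_1$ off the wall and one outward neighbor $z_2$ on it. If $z_1$ were $s$, then $v$ would be the inward neighbor of $s$ in $C'$, which is $s'$, and the move from $s$ would have been a landing. So $z_1$ is unvisited. Its other inward neighbor lies in an unvisited chamber, and therefore (G2) and (G1) give
$$V(z_1)=h(v)+1\le V(z_2).$$
Thus $z_1$ is at least as likely to be chosen as $z_2$.

Suppose that the next state $z$ is off the wall. Its inward neighbor other than $v$ lies in an unvisited $(i-1)$-chamber $C''$, and has value $h(z)-1$ by (G2). Only $v$ can tie with it, and no neighbor can beat it. Hence the algorithm moves into $C''$ with probability at least $1/2$.

Let $B$ be the event that the algorithm enters such a chamber $C''$ in this way, and let $D''$ be the stay there. We have shown that $P(B\mid H)\ge1/4$. On $B$,
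$$\frac1D\le\frac1{D'+D''}\le\frac14\Big(\frac1{D'}+\frac1{D''}\Big).$$
Let $\lambda=\mathbf 1_B/(4P(B\mid H))$. Then $0\le\lambda\le1$ and $E[\lambda\mid H]=1/4$, and in all cases
$$\frac1D\le\frac{1-\lambda}{D'}+\frac\lambda4\Big(\frac1{D'}+\frac1{D''}\Big).$$
The value of $\lambda$ is known when $C''$ is entered, so $E[\lambda/D''\mid H]\le u_{i-1}/4$. Therefore
$$E[1/D\mid H]\le\frac{13}{16\,D'}+\frac{u_{i-1}}{16}.$$
Averaging over $H$ and using $E[1/D']\le u_{i-1}$ proves (1).

Now consider a first entry into a clear $j$-chamber, with $j\ge k+2$. If the first move is not a landing, apply (1) with $i=j$. If it is a landing, then the second move is not, since it starts on the wall. In that case apply (1) to the $(j-1)$-chamber just entered, whose stay is no longer. Thus
$$u_j\le\tfrac78\max(u_{j-1},u_{j-2}).$$
Since $u_k,u_{k+1}\le1$, the theorem follows by induction. ∎

### 3.2 Solution Length of RTA*

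The algorithm could conceivably avoid these chambers, by removing tiles from the edge of the corner and replacing them with tiles that are not remote. Random tie-breaking makes this unlikely as well. Let $T$ be the number of moves made before the goal is reached.

**Theorem 3** *If a greedy algorithm with horizon $k$ starts from an $r$-clear state, where $1\le k<r$, then*
$$E[1/T]\le 6\cdot2^{-(r-k)/11}.$$

**Proof:** The tile in cell $(0,0)$ is misplaced, so a successful run reaches every level $r,r-1,\dots,0$. For $k<i\le r$, consider the first time the level is $i$. All tiles in $\Delta_i$ are still $r$-remote, and all states of lower level are unvisited. By (G2) an inward neighbor of the current state $s$ has value $h(s)-1$, which by (G1) is the least possible. With conditional probability at least $1/4$ the next move is therefore inward. If it is, it is a first entry into a clear $(i-1)$-chamber, and $T$ is at least the stay there.

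The probability that the first $f$ of these chances are all missed is at most $(3/4)^f$. Let $\gamma=\sqrt{7/8}$, so that $u_j\le\gamma^{j-k-1}$ by Theorem 2. Then
$$E[1/T]\le\sum_{f=0}^{r-k-1}\Big(\frac34\Big)^f u_{r-f-1}+\Big(\frac34\Big)^{r-k}\le\gamma^{r-k-2}\sum_{f\ge0}\Big(\frac3{4\gamma}\Big)^f\le6\gamma^{r-k}.$$
Finally, $\gamma<2^{-1/11}$. ∎

When the horizon is at most $r/2$, the inequalities of Markov and Jensen give
$$P(T\le t)\le 6t\,2^{-r/22}\qquad\text{and}\qquad E[T]\ge 2^{r/22}/6. \tag{2}$$

## 4 Random Initial States

Now let the initial state be uniformly random among the solvable states, and let $4\le r\le n/2$. Exchanging two tiles switches a state between solvable and unsolvable [8]. Applying this to two tiles outside $\Delta_r$ shows that the contents of $\Delta_r$ are distributed as in a uniformly random arrangement.

At most $2pn(r+w)$ tiles fail to be $r$-remote. Together with the blank, they number at most $\varepsilon n^2$, where $\varepsilon=3p(r+w)/n$. Since $\Delta_r$ has at most $r^2$ cells,
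$$P(\text{not $r$-clear})\le\varepsilon r^2. \tag{3}$$
If we reveal these cells one at a time, each holds an $r$-remote tile with conditional probability at least $1-2\varepsilon$. Hence, when $\varepsilon\le1/4$,
$$P(\text{$r$-clear})\ge e^{-4\varepsilon r^2}. \tag{4}$$

**Theorem 4** *Let $p\le n^{1/10}$, and let $r\to\infty$ with $r=o((n/p)^{1/3})$. On a random solvable instance, any greedy algorithm with horizon at most $r/2$ makes more than $2^{r/25}$ moves with probability $1-o(1)$.*

**Proof:** We have $\varepsilon r^2=O(pr^3/n+p^4r^2/n)$. The first term is $o(1)$. The second is $o(p^{10/3}n^{-1/3})=o(1)$. By (3) the instance is $r$-clear with probability $1-o(1)$. Now apply (2) with $t=2^{r/25}$. ∎

For bounded patterns and a fixed horizon, taking $r=\lfloor n^{1/3}/\log n\rfloor$ gives the bound in the abstract. The quantity measured in [1] is the mean solution length. For the mean we get a larger bound, because rare instances have larger clear corners.

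**Theorem 5** *For each fixed $p$ there is $c>0$ such that the following hold for all large $n$. A greedy algorithm with horizon at most $c\sqrt n$ has mean solution length at least $2^{c\sqrt n}$ over the solvable instances. A greedy algorithm with horizon at most $cn$ has expected solution length at least $2^{cn}$ on some solvable instance.*

**Proof:** For the first statement, let $r=\lfloor\beta\sqrt n\rfloor$ with $\beta>0$ constant. For large $n$ we have $\varepsilon\le6pr/n$, so $4\varepsilon r^2\le24p\beta^2r$. Choose $\beta$ small enough that the bound in (4) is at least $2^{-r/44}$. By (2), the mean solution length for any horizon up to $r/2$ is at least $2^{r/44}/6$.

For the second statement, let $r=\lfloor n/(24p)\rfloor$. Then $\varepsilon\le1/4$ for large $n$, so a solvable $r$-clear state exists by (4). Apply (2) to it. ∎

### 4.1 Performance of Alpha Pruning

A horizon beyond these limits might shorten the solution, but the lookahead then becomes expensive.

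**Theorem 6** *Fix $p$. For any horizon $k=k(n)$ and any node ordering, RTA\* and LRTA\* with alpha pruning and random tie-breaking generate $2^{\Omega(\sqrt n)}$ nodes on average over the solvable instances. On some solvable instance, the expected number is $2^{\Omega(n)}$.*

**Proof:** Take $r$ as in the corresponding part of Theorem 5. If $k\le r/2$, the bound follows from the number of moves.

Otherwise consider initial states with the blank at $(0,0)$ and $r$-remote tiles in the rest of $\Delta_r$. By the argument for (4), these have probability at least $n^{-2}e^{-4\varepsilon r^2}$. The first lookahead starts from a state $t$ of level one. Let $\ell=\lfloor r/2\rfloor$. For its first $\ell$ moves, every path from $t$ keeps the blank in $\Delta_r$, meets no goal, and has $h\ge h(t)-1$ by (∗). Since $g+h$ never decreases, the pruning threshold $\alpha$ is always at least $h(t)+\ell-1$.

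A node at depth $d$ has $g+h\le h(t)+2d$, so no node at depth less than $(\ell-1)/2$ is pruned. There are $2^d$ outward paths of length $d$, and hence at least $2^{r/4-2}$ nodes are generated. This gives the worst-case bound. For the average, multiply by the probability above, which for $r=\lfloor\beta\sqrt n\rfloor$ is at least $n^{-2}2^{-r/44}$. ∎

## 5 Learning-RTA*

The theorems so far apply to the first trial of LRTA*. Later trials begin with a table of learned values, all of which are at least $h$. Such a table does not remove the trap unless it is very large.

**Theorem 7** *Under the hypotheses of Theorem 4, its conclusion also holds for LRTA\* started with any table of at most $n^{r^2/10}$ learned values that is independent of the new instance.*

**Proof:** Let $q=\lceil r/2\rceil$. Call a state *relevant* if every tile it has in $\Delta_q$ is one that the new instance has in $\Delta_r$. Every state has at least $r^2/8$ tiles in $\Delta_q$. Since $r^2\le n$ for large $n$, a given state is relevant with probability at most
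$$(r^2/n^2)^{r^2/8}\le n^{-r^2/8}.$$
With probability $1-o(1)$, therefore, the instance is $r$-clear and the initial table contains no relevant state.

In the proof of Theorem 3, use only the chances at levels $i>q$. Every state that must be unvisited, there or in the resulting application of Theorem 2, has only tiles from the original corner in $\Delta_i$. Such a state is relevant, so it is absent from the initial table. Condition (G1) still holds, and both proofs go through. The probability of missing all these chances is at most $(3/4)^{r-q}=o(1)$. ∎

## 6 A Sufficient Search Horizon

Theorem 5 shows that a greedy algorithm needs a horizon of $\Omega(n)$ to have polynomial expected solution length on every instance. For Manhattan Distance this is tight. We first show that the exit distance [9] of every state is $O(n)$.

**Theorem 8** *From every solvable state other than the goal, some sequence of $O(n)$ moves reaches a state of smaller Manhattan Distance.*

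**Proof:** We may assume $n\ge5$. We repeatedly use the fact that renaming tiles commutes with moving the blank.

Three tiles within distance $\ell$ of the blank can be rotated in $O(\ell)$ moves, leaving everything else unchanged. This is a standard construction. Gather them with the blank in a 2×3 block, as in the usual method of placing tiles [3]. Rotate them there in $O(1)$ moves, which is possible because the rotation is an even permutation [8]. Then reverse the gathering moves. It follows that any even permutation of $O(1)$ tiles takes $O(n)$ moves.

Call a rearrangement *cheap* if $O(n)$ moves achieve it up to a permutation of $O(1)$ tiles. A composition of $O(1)$ cheap rearrangements is cheap, and an exchange of two tiles is trivially cheap.

Let $b_1,\dots,b_m$ be occupied cells lying in order along a shortest path. To *carry* along them is to move the tile at $b_1$ to $b_m$, while each of the other tiles steps back one place in the list. Carrying is cheap. Rotate the contents of $b_1,b_2,b_3$, then those of $b_3,b_4,b_5$, and so on, omitting a final exchange if $m$ is even. To perform these rotations, walk the blank to $b_1$ by a shortest path, walk it along the given path, and afterward retrace its steps. The walk displaces each tile by at most two cells, and retracing undoes the displacements. Each rotation therefore costs a constant times the length of its stretch of the path, and the total is $O(n)$.

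Next we show that every arrangement other than the goal, solvable or not, has a cheap rearrangement that lowers Manhattan Distance.

Suppose that the blank is not in its goal cell. Exchange it with the tile whose goal cell it occupies, which lowers the distance. This is cheap: move the blank to that tile along a shortest path, and then carry the tile back along the path.

Otherwise there is a cycle of cells $c_i$ in which the tile at $c_i$ has goal $c_{i+1}$. To *shortcut* consecutive cells $c_1,\dots,c_m$ is to give each of them its correct tile, and to put the tile from $c_m$ in $c_0$. By the triangle inequality this lowers the distance, unless $c_0,\dots,c_{m+1}$ is monotone in both coordinates.

If some three consecutive cells are not monotone in $x$, shortcut the middle one, which is a single exchange. If there are no such cells, the cycle is not contained in one row. Take a maximal run $c_1,\dots,c_m$ in its highest row. The sequence $c_0,\dots,c_{m+1}$ is not monotone in $y$, so the shortcut lowers the distance. The run itself is monotone in $x$, so the shortcut is a carry from $c_m$ to $c_1$ followed by one exchange, and is cheap.

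Apply three such rearrangements, stopping early if they produce the goal, and call the result $A$. By a final even permutation of $O(1)$ tiles, we reach in $O(n)$ moves either $A$ itself or $A$ with two adjacent tiles exchanged. If $A$ is the goal, solvability excludes the second case. Otherwise the three rearrangements lower the distance by at least three, and the exchange raises it by at most two. ∎

The following rule uses this fact in the manner of enforced hill-climbing [10].

**Theorem 9** *With Manhattan Distance, some greedy algorithm with horizon $O(n)$ solves every solvable instance in $O(n^4)$ moves.*

**Proof:** Let $k=O(n)$ be the bound of Theorem 8. Let $\eta(t)$ be the least value of $h$ within $k$ moves of $t$, and let $\delta(t)$ be the least distance at which it occurs. Define
$$V(t)=\eta(t)+k-\frac{k-\delta(t)}{k+1}.$$
Since $\eta(t)\ge h(t)-\delta(t)$, condition (G1) holds. If $h$ falls for $k$ consecutive moves from $t$, then $\eta(t)=h(t)-k$ and $\delta(t)=k$, which gives (G2).

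Minimizing $V$ minimizes the pair $(\eta,\delta)$ lexicographically. At any solvable state other than the goal, $\delta\ge1$ by Theorem 8. The first step toward a nearest state attaining $\eta$ then lowers the pair. Hence the pair decreases at every move, and it has only $O(n^3k)$ possible values. ∎

This algorithm is not RTA*, and the theorem bounds only its moves, not the cost of its lookahead.

## 7 Conclusions

With random tie-breaking, a fixed horizon, and Manhattan Distance, RTA* takes superpolynomially many moves on almost all large sliding tile puzzles. The bound survives the graph version of the algorithm, additive pattern databases that ignore the blank and have up to $n^{1/10}$ tiles per pattern, and learning with a table of polynomial size. For bounded patterns, no horizon makes the mean number of generated nodes polynomial. Among greedy algorithms using Manhattan Distance, a horizon of order $n$ is necessary and sufficient for polynomial expected solution length on every instance.

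These results are asymptotic, and do not conflict with the good performance reported for small puzzles in [1]. We make no claim about other tie-breaking rules, and have no matching upper bounds for RTA*. The exponent $1/3$ arises because our proof needs a corner in which every tile is remote. Whether a small fraction of other tiles can be tolerated, giving $2^{\Omega(n)}$ moves on almost all instances, remains open.
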